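# On the optimization and generalization of implicit neural networks: a simpler proof

Claude

*Autonomous unpublished manuscript*

## Abstract

An implicit neural network computes its features by solving a fixed-point equation. Gao and Gao (2022b) stated two theorems for a ReLU implicit network in which only the implicit layer is trained: gradient flow converges at a linear rate, and its limit satisfies an initialization-sensitive generalization bound. Their argument differentiates the Jacobian along the trajectory and then couples the network to a kernel flow. We derive both theorems from one static estimate, which says that the gradient of the output varies little on a ball around the initialization. Convergence follows from a path-length bound, and a scalar potential replaces the coupling. The estimate also covers changes of activation pattern, which the original argument omits. As a by-product, the width needed for generalization falls from order $n^{10}\lambda_0^{-8}\delta^{-1}$ to order $n^4\lambda_0^{-4}\delta^{-1}$, the width used for convergence.

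## 1 Introduction

A deep equilibrium model (Bai et al., 2019) applies one layer repeatedly until its output stops changing. Analyzing its training raises two difficulties. The equilibrium must continue to exist as the weights move, and the features depend on the same random matrix that acts on them. Kawaguchi (2021) proved global convergence for linear models. For ReLU models with all layers trained, convergence was proved by Gao et al. (2022), Gao and Gao (2022a), and Ling et al. (2023). There the output layer alone makes the Gram matrix positive definite, so activation patterns need not be tracked.

Gao and Gao (2022b), cited below as [GG], train only the implicit layer. Their Theorem 3.1 asserts linear convergence. Their Theorem 4.1 asserts a generalization bound of the kind known for two-layer networks (Arora et al., 2019; Oymak et al., 2019). We know of no other proof of these two statements. Fung and Berkels (2024) later gave a different bound for contractive implicit networks, based on covering numbers.

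The proof in [GG] differentiates the factors of the Gram matrix with respect to the weights and integrates them in time. It then introduces a second flow with a frozen kernel, and compares the two flows on training inputs and on test inputs. One step is incomplete. The change in the factor called $J$ is bounded by integrating a derivative computed with $\sigma''=0$. However, $J$ can jump when a preactivation changes sign, and the integral misses these jumps.

**Main contribution**: We prove both theorems without using any lemma of [GG].

- We replace the trajectory estimates by one bound on a ball (Lemma 3.4). Every comparison between equilibria uses the same elementary inequality for contractions. No Kronecker products or second derivatives appear.
- We replace the kernel flow and its comparison lemmas by one scalar differential inequality (Lemma 4.2). Generalization then requires no additional width.
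- We control the missing jumps by deleting a few neurons, which restores independence (Lemma 3.3).

Several ingredients are borrowed. The path-length argument is that of Oymak and Soltanolkotabi (2019). The potential is the classical one for convex optimization (see Bansal and Gupta, 2019), and Ji and Telgarsky (2020) also measure distance to a reference point of the linearized network. Counting sign changes with a threshold is standard for feed-forward networks (Allen-Zhu et al., 2019). Deleting neurons is the cavity method (Mézard et al., 1987). The chain rule is an elementary case of the calculus of Bolte et al. (2021), and the union bound over radii follows Arora et al. (2019).

## 2 Preliminaries of Implicit Deep Learning

**Notation**: We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|X\|_{L^k}=(\mathbb E|X|^k)^{1/k}$. Constants $c,C,C_1,C_*>0$, and those implicit in $\lesssim$, depend only on the quantities $K$, $\kappa$ and $|\phi(0)|$ introduced below.

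Let $\sigma$ be the ReLU and let $\phi$ be $1$-Lipschitz. Put $\gamma=\gamma_0/\sqrt m$ with $\gamma_0\in(0,1)$. For $A\in\mathbb R^{m\times m}$, $W\in\mathbb R^{d\times m}$ and $b\in\mathbb R^m$, the network is
$$
f_A(x)=\frac{b^Tz}{\sqrt m},\qquad z=\sigma(p),\qquad p=Mz+h,\qquad M=\gamma A^T,\qquad h=\phi(W^Tx).
$$
The entries of $b$, $W$ and the initial matrix $A_0$ are independent. Those of $b$ are uniform signs. The others have mean zero, variance one and sub-Gaussian norm at most $K$. The columns of $A_0$ are denoted by $a_r$.

The equilibrium is unique when $\|M\|<1$. As in [GG], we work in this contractive regime. Fix $\kappa\in(0,1)$ and let
$$
E=\{\gamma\|A_0\|\le\kappa\}.
$$
Random variables defined through the initial equilibrium are set to zero outside $E$.

A *gate* at $(A,x)$ is a diagonal matrix $D$ with $D_{rr}=1$ if $p_r>0$, $D_{rr}=0$ if $p_r<0$, and $D_{rr}\in[0,1]$ if $p_r=0$. It determines a backward vector $v$ and a gradient $g$ by
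$$
v=b+M^TDv,\qquad g=\frac{\gamma}{\sqrt m}\,z\,(Dv)^T. \tag{1}
$$
Let $\mathcal G(A,x)$ be the convex hull of these gradients. It is a single point unless some $p_r$ vanishes. Write $f_0=f_{A_0}$, and let $g_0(x)$ be the gradient at $A_0$ under any fixed convention $\sigma'(0)\in[0,1]$.

All data satisfy $\|x\|=1$ and $|y|\le1$. Given a sample $S=\{(x_i,y_i)\}_{i=1}^n$, put $u_i=f_A(x_i)$ and $e=u-y$. A *gradient flow* for the loss $\frac12\|e\|^2$ is a locally absolutely continuous path with $A(0)=A_0$ such that, for almost every $t$,
$$
\dot A=-\sum_{i=1}^n e_i\,g_i\qquad\text{for some } g_i\in\mathcal G(A,x_i). \tag{2}
$$
This includes every solution of the differential equation in [GG], and the convex hull guarantees that solutions exist. The initial Gram matrix is $H(0)_{ij}=\langle g_0(x_i),g_0(x_j)\rangle$.

A *test loss* is a nonnegative function $\ell$ that is $1$-Lipschitz in its first argument and satisfies $\ell(y,y)=0$. For a data distribution $\mathcal D$, the risk is $R(f)=\mathbb E_{\mathcal D}\,\ell(f(x),y)$. Its empirical version is $R_S(f)$.

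## 3 Optimization

Fix $\delta\in(0,1)$ and $\lambda_0>0$, and put $\mu=\min\{1,\lambda_0\}$. Both theorems concern the event
$$
E_0=E\cap\{\lambda_{\min}(H(0))\ge\lambda_0\}
$$
and assume, for a sufficiently large constant $C_*$, that
$$
m\ge C_*\,\frac{n^4}{\mu^4\delta}. \tag{3}
$$
Section 5 checks that they contain the statements of [GG].

**Theorem 3.1.** *Fix the sample and assume (3). On $E_0$, apart from an event of probability at most $\delta$, a gradient flow exists. Every gradient flow extends to all $t\ge0$, converges, and satisfies*

- $\|u(0)-y\|\lesssim\sqrt n\,\delta^{-1/4}\le\sqrt{n/\delta}$,
- $\|A(t)\|\le\frac{1+\kappa}{2\gamma_0}\sqrt m$,
- $\|u(t)-y\|^2\le\exp(-\lambda_0t)\,\|u(0)-y\|^2$.

### 3.1 Proof sketch of Theorem 3.1

Complete proofs are in Appendices B–E. First, the chain rule holds despite the kink of $\sigma$.

**Lemma 3.2.** *Let $A(t)$ be absolutely continuous with $\sup_t\gamma\|A(t)\|<1$. Then $f_{A(t)}(x)$ is absolutely continuous. For almost every $t$, its derivative equals $\langle g,\dot A\rangle$ for all $g\in\mathcal G(A(t),x)$.*

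Second, few neurons start near the kink. For a fixed input and $A=A_0$, put
$$
s=\gamma\|z\|,\qquad N(\tau)=\#\{r:|p_r|\le\tau\}.
$$

**Lemma 3.3.** *If $\tau\ge m^{-1/3}$, then $\|s^2N(\tau)\|_{L^6}\lesssim m\tau$.*

Now let $1\le\rho\le(1-\kappa)\sqrt m/2$ and $\mathcal B=\{A:\|A-A_0\|_F\le\rho\}$. On $E$, every $A\in\mathcal B$ satisfies $\gamma\|A\|\le(1+\kappa)/2$. Define
$$
\omega(x)=\sup\{\|g-g_0(x)\|_F:\ A\in\mathcal B,\ g\in\mathcal G(A,x)\}.
$$
Lemma 3.2, applied along a segment, gives
$$
|f_{A_0+\Delta}(x)-f_0(x)-\langle g_0(x),\Delta\rangle|\le\omega(x)\|\Delta\|_F\qquad\text{for }\|\Delta\|_F\le\rho. \tag{4}
$$
The following estimate drives both theorems.

**Lemma 3.4.** *For every unit vector $x$, we have $\|\omega(x)^2\|_{L^6}\lesssim\varepsilon$, where $\varepsilon=(\rho^2/m)^{1/3}$.*

For a suitable $\rho$, Markov's inequality shows that with high probability
$$
\|e(0)\|\le\frac{\rho\sqrt{\lambda_0}}2,\qquad \eta^2:=\sum_{i=1}^n\omega(x_i)^2\le\frac\mu{16}. \tag{5}
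$$
The least singular value of the Jacobian is then at least $\frac34\sqrt{\lambda_0}$ throughout $\mathcal B$. This gives the linear rate and the path-length bound
$$
\int_t^{t'}\|\dot A\|_F\le\frac{4\|e(t)\|}{3\sqrt{\lambda_0}}\qquad(t\le t'), \tag{6}
$$
which keeps the flow inside $\mathcal B$.

## 4 Generalization

Let $f_\infty=f_{A(\infty)}$ and
$$
B^2=(y-u(0))^TH(0)^{-1}(y-u(0)).
$$

**Theorem 4.1.** *Let $S$ be drawn i.i.d. from $\mathcal D$, independently of the initialization, and assume (3). Let $\ell\le1$ be a test loss. On $E_0$, apart from an event of probability at most $\delta$, every gradient flow satisfies*
$$
R(f_\infty)\lesssim\sqrt{\frac{(y-u(0))^TH(0)^{-1}(y-u(0))}{n}}+\sqrt{\frac{\log(2/\delta)}{n}}.
$$
*For an unbounded test loss, the same statement holds with right-hand side $(B+1)/(\delta\sqrt n)$.*

### 4.1 Proof sketch of Theorem 4.1

Complete proofs are in Appendices F and G. The number $B$ is the norm of the smallest displacement $\Delta_*$ at which the linearized network fits the sample. The actual displacement is at most a constant times larger.

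**Lemma 4.2.** *If $E_0$ and (5) hold, then every gradient flow satisfies $\|A(\infty)-A_0\|_F\le6B$.*

Up to time $1/\lambda_0$, the potential $\|A-A_0-\Delta_*\|_F^2+t\|e\|^2$ stays of order $B^2$. At that time the residual is $O(B\sqrt{\lambda_0})$, so by (6) the rest of the path has length $O(B)$.

By (4), $f_\infty$ is therefore within $O(B/\sqrt n)$, on average, of a function $f_0+\langle g_0,\Delta\rangle$ with $\|\Delta\|_F\le6B$. The Rademacher bound for linear classes finishes the proof.

## 5 Discussion on initialization

We now recover the two statements of [GG].

**Scaling.** Section 3 of [GG] takes $\gamma_0$ small enough to make the layer contractive. Its Appendix C expresses this by normalizing the constant in $\|A_0\|=O(\sqrt m)$ to one, which is our event $E$ with $\kappa=\gamma_0$. Without that normalization, $\|A_0\|\le C'K\sqrt m$ with probability at least $1-2\exp(-m)$, where $C'$ is absolute (Vershynin, 2018, Theorem 4.4.5). This bound for matrices with independent entries is the one used in [GG]. Thus $\mathbb P(E^c)\le2\exp(-m)$ whenever $\gamma_0\le\kappa/(C'K)$. Neither paper treats noncontractive layers.

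**The Gram matrix.** [GG] assumes $\lambda_{\min}(H(0))\ge\lambda_0$ almost surely, so that $E_0=E$ up to a null set. Under this assumption, (7) in Appendix A gives
$$
\lambda_0\,\mathbb P(E)\le\mathbb E\|g_0(x_1)\|_F^2\lesssim1.
$$
Hence $\mu$ and $\lambda_0$ are comparable. Each of the widths $\Omega(n^4\lambda_0^{-4}\delta^{-1})$ and $\Omega(n^{10}\lambda_0^{-8}\delta^{-1})$ therefore implies (3), as well as $2\exp(-m)\le\delta/2$. Applying our theorems with $\delta/2$ gives their conclusions with probability at least $1-\delta$. If the eigenvalue bound holds only with high probability, its failure probability is simply added.

**The loss.** The proof in [GG] uses a bounded Lipschitz loss that vanishes at an exact fit. Up to scaling, this is the first case of Theorem 4.1, and $\log(2/\delta)\le2\log(1/\delta)$ for $\delta\le1/2$. For each fixed $\delta\in(0,1)$, the second case gives the bound of [GG] even without boundedness.

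## 6 Conclusion

Convergence and generalization both follow from the stability of the output gradient on a ball, and they hold at the same width. The dependence caused by weight tying is handled by deleting a bounded number of neurons. The remaining argument is a deterministic least-squares estimate followed by a Rademacher bound for a linear class.

## References

- Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.
- S. Arora, S. Du, W. Hu, Z. Li, R. Wang. Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks. ICML, 2019.
- S. Bai, J. Z. Kolter, V. Koltun. Deep equilibrium models. NeurIPS, 2019.
- N. Bansal, A. Gupta. Potential-function proofs for gradient methods. *Theory of Computing* 15(4), 2019.
- J. Bolte, T. Le, E. Pauwels, A. Silveti-Falls. Nonsmooth implicit differentiation for machine learning and optimization. arXiv:2106.04350, 2021.
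- W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.
- A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.
- S. Wu Fung, B. Berkels. A generalization bound for a family of implicit networks. arXiv:2410.07427, 2024.
- T. Gao, H. Gao. Gradient descent optimizes infinite-depth ReLU implicit networks with linear widths. arXiv:2205.07463, 2022a.
- [GG] T. Gao, H. Gao. On the optimization and generalization of overparameterized implicit neural networks. arXiv:2209.15562, 2022b.
- T. Gao, H. Liu, J. Liu, H. Rajan, H. Gao. A global convergence theory for deep ReLU implicit networks via over-parameterization. ICLR, 2022.
- Z. Ji, M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. ICLR, 2020.
- K. Kawaguchi. On the theory of implicit deep learning: global convergence with implicit layers. ICLR, 2021.
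- Z. Ling, X. Xie, Q. Wang, Z. Zhang, Z. Lin. Global convergence of over-parameterized deep equilibrium models. AISTATS, 2023.
- M. Mézard, G. Parisi, M. Virasoro. *Spin Glass Theory and Beyond*. World Scientific, 1987.
- S. Oymak, Z. Fabian, M. Li, M. Soltanolkotabi. Generalization guarantees for neural networks via harnessing the low-rank structure of the Jacobian. arXiv:1906.05392, 2019.
- S. Oymak, M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? ICML, 2019.
- S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Useful mathematical lemmas

**Lemma A.1 (Contractions).** *If $T$ is $q$-Lipschitz with $q<1$ and has fixed point $\zeta_*$, then $\|\zeta-\zeta_*\|\le\|T\zeta-\zeta\|/(1-q)$ for every $\zeta$.*

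Indeed, $\|\zeta-\zeta_*\|\le\|\zeta-T\zeta\|+q\|\zeta-\zeta_*\|$.

**Lemma A.2 (Independent sums).** *Let $a$ have independent centered entries of variance one and sub-Gaussian norm at most $K$. Let $w$ be a fixed vector, $k\ge1$, $\tau>0$ and $\alpha\in\mathbb R$. Then*

1. *$\|a^Tw\|_{L^k}\lesssim\sqrt k\,\|w\|$ and $\mathbb P(|a^Tw|>\tau\|w\|)\le2\exp(-c\tau^2)$;*
2. *$(\|w\|+\tau)\,\mathbb P(|a^Tw+\alpha|\le\tau)\lesssim\tau+\|w\|_\infty$.*

Part 1 is in Vershynin (2018, §§2.5–2.6). Part 2 is trivial for $w=0$. Otherwise, the Berry–Esseen theorem (Feller, 1971, §XVI.5) says that the distribution function of $a^Tw/\|w\|$ differs from the standard normal one by at most $C\sum_r|w_r|^3/\|w\|^3\le C\|w\|_\infty/\|w\|$. The probability is thus $\lesssim(\tau+\|w\|_\infty)/\|w\|$. It is also at most one, and part 2 follows.

**Lemma A.3 (Rademacher bounds;** Shalev-Shwartz and Ben-David, 2014, Lemmas 26.2 and 26.9 and Theorem 26.5**).** *Let $\mathcal F$ be a fixed class of real functions of $(x,y)$, and let $\ell$ be $1$-Lipschitz in its first argument. Put $\mathfrak R_S=\frac1n\mathbb E_\xi\sup_{f\in\mathcal F}\sum_i\xi_if(x_i,y_i)$, where the $\xi_i$ are independent uniform signs. Then*
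$$
\mathbb E\sup_{\mathcal F}(R-R_S)\le2\,\mathbb E\,\mathfrak R_S.
$$
*If $|\ell|\le1$, then with probability at least $1-\delta$,*
$$
\sup_{\mathcal F}(R-R_S)\le2\mathfrak R_S+4\sqrt{2\log(4/\delta)/n}.
$$

For $\mathcal F=\{\langle\psi,\theta\rangle:\|\theta\|\le j\}$, or its translate by a fixed function, Cauchy–Schwarz gives
$$
\mathfrak R_S=\frac jn\,\mathbb E_\xi\Big\|\sum_i\xi_i\psi(x_i,y_i)\Big\|\le\frac jn\Big(\sum_i\|\psi(x_i,y_i)\|^2\Big)^{1/2}.
$$

**Lemma A.4 (Existence;** Filippov, 1988, §7**).** *Let $F$ be a bounded set-valued map on a closed Euclidean ball, with closed graph and nonempty convex values. Then $\dot A\in F(A)$ has a solution from every interior point. Every solution extends for all time or until it reaches the boundary.*

We also record some size bounds at initialization. Lemma A.1 with $\zeta=0$ gives $\|z\|\lesssim\|h\|$ and $\|v\|\lesssim\sqrt m$. Since $|h_r|\le|\phi(0)|+|(W^Tx)_r|$, Lemma A.2 gives $\|h_r\|_{L^{24}}\lesssim1$. By Minkowski's inequality and the independence of $b$ and $z$,
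$$
\|g_0(x)\|_F\lesssim s\lesssim\frac{\|h\|}{\sqrt m},\qquad
\Big\|\frac{\|h\|}{\sqrt m}\Big\|_{L^{24}}\lesssim1,\qquad
\|f_0(x)\|_{L^4}\lesssim1. \tag{7}
$$

## B Proof of Lemma 3.2

By Lemma A.1, $z$ and $p$ are Lipschitz functions of $A$ on the path, so they are absolutely continuous in $t$. The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. Hence $\dot p_r=\dot z_r=0$ almost everywhere on $\{p_r=0\}$.

For almost every $t$, it follows that $\dot z=D\dot p$ for every gate $D$. Equivalently, $(I-DM)\dot z=D\dot Mz$. By (1),
$$
b^T\dot z=v^T(I-DM)\dot z=v^TD\dot Mz=\sqrt m\,\langle g,\dot A\rangle.
$$
This identity passes to convex combinations of the gradients. ∎

## C Proof of Lemma 3.3

If $\tau>1$, use $N\le m$ and (7). Assume now that $m^{-1/3}\le\tau\le1$.

For a set $I$ of neurons, let $P_I$ be the projection that sets the coordinates in $I$ to zero. Define
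$$
T_I\zeta=\sigma(P_IMP_I\zeta+P_Ih),\qquad E_I=\{\|P_IMP_I\|\le\kappa\}.
$$
Then $E\subseteq E_I\subseteq E_J$ for $I\subseteq J$. Let $z^I$ be the fixed point of $T_I$ on $E_I$, and zero elsewhere. Put
$$
s_I=\gamma\|z^I\|\lesssim\|h\|/\sqrt m,\qquad p^I=Mz^I+h.
$$
The pair $(z^I,h)$ does not depend on the columns $a_r$ with $r\in I$. Conditionally on this pair, the variables $p^I_r=\gamma a_r^Tz^I+h_r$ for $r\in I$ are therefore independent, and Lemma A.2 applies to each.

**The coordinates of $z^I$ are small.** Those in $I$ vanish. For $r\notin I$, put $J=I\cup\{r\}$. On $E_I$, the vectors $T_Iz^J$ and $z^J$ differ only in coordinate $r$, where they equal $\sigma(p_r^J)$ and $0$. Lemma A.1 gives
$$
|z^I_r|\le\|z^I-z^J\|\lesssim|p^J_r|.
$$
By Lemma A.2(1) and (7), $\|z_r^I\|_{L^{12}}\lesssim\|s_J\|_{L^{12}}+\|h_r\|_{L^{12}}\lesssim1$. Summing twelfth moments over $r$ yields
$$
\big\|\gamma\|z^I\|_\infty\big\|_{L^{12}}\lesssim m^{-1/2+1/12}\le\tau. \tag{8}
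$$

**Deleting neurons near the kink changes little.** Let $|I|=k$ with $1\le k\le6$, and put
$$
F_I=E\cap\{|p_r|\le\tau\text{ for all }r\in I\}.
$$
On $F_I$ we have $\|z-P_Iz\|\le\sqrt6\,\tau$. Since $P_Iz=\sigma(P_IMz+P_Ih)$, we also have $\|T_Iz-P_Iz\|\le\sqrt6\,\tau$. Lemma A.1 gives $\|z-z^I\|\lesssim\tau$. So for some $\tau_1=C\tau$, the event $F_I$ implies
$$
s\le s_I+\tau_1\qquad\text{and}\qquad|p^I_r|\le\tau_1\quad\text{for all }r\in I.
$$
Condition on $(z^I,h)$ and apply Lemma A.2(2), with $w=\gamma z^I$, to these $k$ coordinates. Then use Hölder's inequality with (7) and (8):
$$
\mathbb E[s^{12}\mathbf 1_{F_I}]\lesssim\mathbb E\big[(s_I+\tau_1)^{12-k}(\tau_1+\gamma\|z^I\|_\infty)^k\big]\lesssim\tau^k.
$$
Finally, expand $N(\tau)^6$ as a sum over $6$-tuples of neurons. There are $O(m^k)$ tuples with exactly $k$ distinct entries. Since $m\tau\ge1$,
$$
\mathbb E[s^{12}N(\tau)^6]\lesssim\sum_{k=1}^6(m\tau)^k\lesssim(m\tau)^6.\qquad∎
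$$

## D Proof of Lemma 3.4

Note that $m^{-1/3}\le\varepsilon\le1$. Work on $E$. Unprimed quantities refer to the initialization, and primed ones to any $A'\in\mathcal B$ with any gate $D'$. By convexity of the norm, it suffices to consider gradients of the form (1).

We have $\|M'-M\|\le\gamma\rho$ and $\|v\|,\|v'\|\lesssim\sqrt m$. Apply Lemma A.1 to the two primed fixed-point equations, at the points $z$ and $v$:
$$
\|z'-z\|\lesssim\|(M'-M)z\|\le\rho s,
$$
$$
\|v'-v\|\lesssim\|(M'^TD'-M^TD)v\|\lesssim\rho+\|(D'-D)v\|.
$$
It follows that $\|p'-p\|\lesssim\rho s$ and, by (1), that
$$
\|g'-g_0\|_F\lesssim\frac{s}{\sqrt m}\big(\rho+\|(D'-D)v\|\big).
$$

If $D'_{rr}\ne D_{rr}$, then $|p_r|\le|p'_r-p_r|$. For such an $r$, either $|p_r|\le\varepsilon|v_r|$ or $|v_r|\le|p'_r-p_r|/\varepsilon$. Hence
$$
\|(D'-D)v\|^2\le\frac{\|p'-p\|^2}{\varepsilon^2}+U,\qquad U=\sum_rv_r^2\,\mathbf 1\{|p_r|\le\varepsilon|v_r|\}.
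$$
The variable $U$ depends only on the initialization. Using $\rho^2/m=\varepsilon^3$, we obtain
$$
\omega(x)^2\lesssim\varepsilon(s^2+s^4)+s^2U/m. \tag{9}
$$

Group the nonzero terms of $U$ according to $j=\lceil|v_r|\rceil$:
$$
U\le\sum_{j\ge1}j^2\sum_r\mathbf 1\{|p_r|\le j\varepsilon\}\,\mathbf 1\{|v_r|>j-1\}.
$$
Condition on $(A_0,W)$, which fixes $s$, $p$ and $D$. In $v=(I-M^TD)^{-1}b$, each row of the matrix has norm at most $1/(1-\kappa)$. By Lemma A.2(1), the last indicator has conditional $L^6$ norm $\lesssim\exp(-cj^2)$. Apply Minkowski's inequality first over $b$ and then over $(A_0,W)$. With Lemma 3.3, this gives
$$
\|s^2U\|_{L^6}\lesssim\sum_{j\ge1}j^2\exp(-cj^2)\,\|s^2N(j\varepsilon)\|_{L^6}\lesssim m\varepsilon.
$$
Substituting this and (7) into (9) proves the lemma. ∎

## E Proof of Theorem 3.1

**The good event.** By (7), $\big\|\|e(0)\|^2\big\|_{L^2}\lesssim n$. Choose $C_1\ge1$ so that $\|e(0)\|^2\le C_1n/\sqrt\delta$ fails with probability at most $\delta/5$. This gives the first claim. Put
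$$
\rho^2=\frac{4C_1n}{\mu\sqrt\delta}.
$$
By (3),
$$
\varepsilon^3=\frac{\rho^2}{m}\le\frac{4C_1}{C_*}\cdot\frac{\mu^3\sqrt\delta}{n^3}.
$$
For large $C_*$, we have $1\le\rho\le(1-\kappa)\sqrt m/2$. Lemma 3.4 and Minkowski's inequality give $\|\eta^2\|_{L^6}\lesssim n\varepsilon$, so
$$
\mathbb P(\eta^2>\mu/16)\le C(n\varepsilon/\mu)^6\le C(4C_1/C_*)^2\delta\le\delta/5. \tag{10}
$$
Thus (5) holds outside these two events, whose total probability is at most $2\delta/5$.

**The flow.** Assume $E_0$ and (5). On $\mathcal B$, the right side of (2) is bounded and has nonempty convex values. Its graph is closed, because a limit of gates is a gate at the limit point. So Lemma A.4 applies.

Take any solution, up to its first contact with the boundary of $\mathcal B$. Define the linear map $G$ by $(G\Delta)_i=\langle g_i,\Delta\rangle$, with $g_i$ as in (2). Define $G_0$ in the same way from the $g_0(x_i)$. Then $G_0G_0^T=H(0)$ and $\|G-G_0\|\le\eta\le\sqrt{\lambda_0}/4$. By Lemma 3.2, for almost every $t$,
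$$
\dot A=-G^Te,\qquad\dot e=G\dot A,\qquad\|\dot A\|_F\ge\tfrac34\sqrt{\lambda_0}\,\|e\|.
$$
Consequently
$$
\frac d{dt}\|e\|^2=-2\|\dot A\|_F^2\le-\lambda_0\|e\|^2,
$$
which gives the stated rate. While $e\ne0$, the same identity gives $\frac d{dt}\|e\|\le-\frac34\sqrt{\lambda_0}\|\dot A\|_F$. Once $e=0$, the flow is constant. Integrating proves (6).

By (5) and (6), the path has length at most $2\rho/3$, so it never reaches the boundary. It therefore extends to all times and converges, with $e(\infty)=0$. The bound on $\|A(t)\|$ holds throughout $\mathcal B$. ∎

## F Proof of Lemma 4.2

Put
$$
\Delta=A-A_0,\qquad\Delta_*=-G_0^TH(0)^{-1}e(0),\qquad Y=\Delta-\Delta_*.
$$
Then $\|\Delta_*\|_F=B$ and $G_0\Delta_*=-e(0)$. Consider
$$
\chi:=e-GY=\big(e-e(0)-G_0\Delta\big)+(G_0-G)Y.
$$
By (4), $\|\chi\|\le\eta(\|\Delta\|_F+\|Y\|_F)\le\eta(B+2\|Y\|_F)$.

Let $V=B^2+\|Y\|_F^2+t\|e\|^2$. Since $\|e\|$ is nonincreasing, for almost every $t$,
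$$
\dot V\le-2e^TGY+\|e\|^2=2e^T\chi-\|e\|^2\le\|\chi\|^2\le5\eta^2V\le\tfrac12\lambda_0V.
$$
As $V(0)=2B^2$, at time $T=1/\lambda_0$ we have $V(T)\le2\exp(1/2)B^2\le4B^2$. Hence $\|Y(T)\|_F\le2B$ and $\|e(T)\|\le2B\sqrt{\lambda_0}$. Applying (6) from time $T$ gives
$$
\|\Delta(\infty)\|_F\le B+2B+\tfrac83B\le6B.\qquad∎
$$

## G Proof of Theorem 4.1

**Reduction to a linear class.** Take $\rho$ as in Appendix E. Conditioning on $S$ shows that (5) fails with probability at most $2\delta/5$. Minkowski's integral inequality and Lemma 3.4 give $\|n\,\mathbb E_{\mathcal D}\,\omega^2\|_{L^6}\lesssim n\varepsilon$. As in (10), the bound $n\,\mathbb E_{\mathcal D}\,\omega^2\le\mu/16$ fails with probability at most $\delta/5$.

On $E_0$ and outside these events, both the sample mean and the population mean of $\omega$ are at most $1/(4\sqrt n)$. Let $\hat f=f_0+\langle g_0,\Delta(\infty)\rangle$. By (4) and Lemma 4.2, $|f_\infty-\hat f|\le6B\omega$ at every input. Since $R_S(f_\infty)=0$,
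$$
R(f_\infty)\le R(\hat f)-R_S(\hat f)+\frac{3B}{\sqrt n}. \tag{11}
$$

**Bounded losses.** Given $S$, the quantity $\frac1{nm}\sum_i\|h(x_i)\|^2$ is an average of $m$ independent variables, one per neuron, with bounded second moments. By Chebyshev's inequality and (7),
$$
\sum_i\|g_0(x_i)\|_F^2\lesssim n
$$
except with probability $C/m\le\delta/5$.

Given an initialization in $E$, the classes
$$
\mathcal F_j=\{f_0+\langle g_0,\Delta\rangle:\|\Delta\|_F\le j\},\qquad j=1,2,\dots,
$$
do not depend on $S$. Apply Lemma A.3 to $\mathcal F_j$ with failure probability $2^{-j}\delta/5$. Outside a further event of probability $\delta/5$, for all $j$,
$$
\sup_{\mathcal F_j}(R-R_S)\lesssim\frac{j+\sqrt{\log(2/\delta)}}{\sqrt n}.
$$
Take $j=\lfloor6B\rfloor+1$, so that $\hat f\in\mathcal F_j$, and substitute into (11). Since $1\lesssim\sqrt{\log(2/\delta)}$, this is the claimed bound. The failure probabilities sum to at most $\delta$.

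**Unbounded losses.** Every test loss is at most $|f(x)-y|$, so it suffices to treat this loss. On $E$, put $\psi(x,y)=(f_0(x)-y,\ g_0(x))$ and
$$
Z=\sup_{\|\theta\|\le1}\Big(\mathbb E_{\mathcal D}|\langle\psi,\theta\rangle|-\frac1n\sum_i|\langle\psi(x_i,y_i),\theta\rangle|\Big)\ge0.
$$
Lemma A.3, applied given the initialization, and (7) yield $\mathbb EZ\lesssim n^{-1/2}$. Thus $Z\lesssim1/(\delta\sqrt n)$ except with probability $\delta/5$. Since $\hat f(x)-y=\langle\psi,(1,\Delta(\infty))\rangle$, homogeneity gives $R(\hat f)-R_S(\hat f)\le(1+6B)Z$. Substituting into (11) completes the proof. ∎
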